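# Marginal valuation of a hydroelectric plant under a continuous electricity price: a short proof of the Horsley–Wrobel theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hydro plant with a constant head is run cyclically for maximum profit at a time-of-use electricity price $p$. Suppose that $p$ is positive and continuous, that the reservoir has positive capacity, and that the river inflow stays uniformly above zero and uniformly below the turbine capacity. Horsley and Wrobel proved that the shadow price of water is then unique, and that it gives the derivatives of the operating profit with respect to both capacities and the inflow. This paper gives a short, self-contained proof which uses no Kuhn–Tucker conditions. One truncation shows that, on any time interval, an optimal water price is either constant or confined between the bounds of $p$ on that interval. Continuity and uniqueness follow from this alternative. Under the same assumptions, the profit is shown to be continuously Fréchet differentiable.

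*Keywords:* Hydro storage, efficiency rents, shadow price of water, total variation, truncation.

*Mathematics Subject Classification:* Primary 90B05. Secondary 90C31, 26A45.

*Journal of Economic Literature Classification:* C61, D24, L94.

## 1 Introduction

An investor in a hydro site needs to know what one more unit of reservoir, turbine or river flow would earn. Koopmans [13] imputed such values from the fuel that a hydro plant saves in a hydro-thermal system, but his values are generally nonunique. Horsley and Wrobel [11] imputed them instead from the profit at a given time-of-use (TOU) electricity price $p$. They assumed that $p$ is positive and continuous, that there is some storage capacity, and that the inflow lies uniformly inside the turbine's operating range. They then showed that all three marginal values are definite, and expressed them through a unique shadow price of water $\psi$ [11, Lemma 8 and Theorem 9].¹

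Their proof starts from infinite-dimensional Lagrangian duality. The reservoir constraints are priced by measures. The turbine constraints are priced by finitely additive set functions, which the Yosida–Hewitt decomposition reduces to densities. An optimal output, found by weak* compactness, divides the cycle into the times when the reservoir is full, empty or neither. The Kuhn–Tucker conditions and the one-sided essential limits of the multipliers then identify $\psi$ on each part. Finally, a general sensitivity theorem turns the multipliers into supergradients of the profit. I know of no earlier proof by a different route.

The proof given here examines the water-pricing programme directly. Its main step is the following alternative (Lemma 3):

> On every time interval, an optimal $\psi$ is constant or lies between the infimum and the supremum of $p$ on that interval.

Hence $\psi$ is continuous, and it is locally constant wherever it differs from $p$. Applying this to two optimal prices and their average gives uniqueness. The argument needs no multipliers for the capacity constraints, and no information about the optimal stock. Existence, duality and differentiation are also proved in full, from Helly's Selection Theorem and the Hahn–Banach Theorem. Two refinements of [11] come with the proof: the derivative is a continuous Fréchet derivative, and $\psi$ oscillates no more than $p$ does on any interval.

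The model, the water-pricing programme and the rent formulae are those of [11]. The techniques are familiar from total-variation (TV) denoising, since the programme is a weighted, asymmetric form of the $L^1$-TV problem of Alliney [1] and of Chan and Esedoḡlu [4]. Truncation is a standard device there; for clipping to the range of the data see, e.g., Lussardi, Morandotti and Stra [14, Proposition 2.16]. Submodularity of the variation is also standard. Ghoshal and Chatterjee [7] apply it to the discrete asymmetric problem, whose solutions can be nonunique. The closest analogues of Lemma 3 that I know concern the one-dimensional TV flow: Bonforte and Figalli [2] prove a local contraction of oscillation, and Briani, Chambolle, Novaga and Orlandi [3] prove constancy off the contact sets. The final differentiation is the usual envelope argument, as in Danskin [6].²

Section 2 sets out the model, and Section 3 explains the idea informally. Section 4 introduces the dual programme. The water price is determined in Section 5, and the marginal values in Section 6. Section 7 concludes. All proofs are in the Appendix.

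---

¹ The result goes back to their discussion paper [9]. Its counterpart for pumped storage is in [10].

² For the marginal values of storage in discrete time, see [5, Section 5], where differentiability assumptions are imposed, and [8], where the values are computed for piecewise linear problems.

## 2 Hydro technology and the operation programme

The cycle is $[0,T]$. The head is constant, and water is measured by the electric energy it yields. A *plant* is a triple
$$\theta=(k_{\rm St},k_{\rm Tu},e)\in\mathbb R^2\times L^\infty[0,T],$$
consisting of the reservoir capacity, the turbine capacity and the inflow rate. Its norm is $\|\theta\|=\max\{|k_{\rm St}|,|k_{\rm Tu}|,\|e\|_\infty\}$. Let $\Theta$ be the open set of plants with
$$k_{\rm St}>0\quad\text{and}\quad 0<\operatorname{ess\,inf}e\le\operatorname{ess\,sup}e<k_{\rm Tu}.\tag{1}$$
This is Condition (20) of [11]. The electricity price $p$ belongs to $\mathcal C_{++}[0,T]$, i.e., it is continuous and strictly positive. It may have $p(0)\ne p(T)$.

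The operator chooses an output rate $y\in L^\infty$, a spillage rate $\sigma\in L^\infty$ and an absolutely continuous stock $s$, so as to
$$\text{maximize }\int_0^T py\,dt\tag{2}$$
$$\text{subject to: }\ 0\le y\le k_{\rm Tu},\quad 0\le\sigma\le e,\quad \dot s=e-y-\sigma\quad\text{a.e.,}\tag{3}$$
$$0\le s\le k_{\rm St},\quad s(0)=s(T).\tag{4}$$

**Notation** The optimal value of (2)–(4) is the *operating profit* $\Pi(\theta)$. In [11] it is written $\Pi^{\rm H}_{\rm SR}(p,k_{\rm H},e)$. Integrals without limits are over the whole cycle. The symbols $\wedge$ and $\vee$ mean minimum and maximum, and $x^+=x\vee0$.

## 3 Heuristics for uniqueness of the water price

At a water price $\psi$, a unit of reservoir earns the sum of the rises of $\psi$. A unit of turbine earns $\int(p-\psi)^+dt$, and the river earns $\int\psi e\,dt$. The correct $\psi$ minimizes the plant's total rent. As is explained in [11, Section 3], the reservoir's rent penalizes movement in $\psi$, and the other two rents together penalize its distance from $p$.

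Suppose that, on some interval, $\psi$ takes values on both sides of a level $c$ which exceeds $p$ throughout the interval. Cap $\psi$ at $c$, on that interval only. This brings $\psi$ closer to $p$. It may create a jump at either end, but it adds no variation, because $\psi$ already had to travel between the level $c$ and its value at that end. So $\psi$ was not optimal. The same holds for levels below $p$.

An optimal price can therefore move only where it touches $p$. At a time when two optimal prices differ, they and their average take three distinct values, of which at most one is $p(t)$. So two of the three are at rest, and then so is the third. Two distinct optimal prices would thus have to be constants, and this case is excluded by the Intermediate Value Theorem.

## 4 Water pricing as the dual programme

For the pricing of water, time is the circle obtained by joining the ends of $[0,T)$. An *arc* is a set $[u,v)$, taken modulo $T$, with $0<v-u<T$. As a function on the circle, $p$ is continuous except possibly at $0$.

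**Definition** The *cyclic positive variation* of $\psi\colon[0,T)\to\mathbb R$ is
$$\operatorname{Var}^+_{\rm c}(\psi):=\sup\sum_{i=1}^n\big(\psi(t_i)-\psi(t_{i-1})\big)^+,\tag{5}$$
where the supremum is over all finite sequences $0\le t_1<\dots<t_n<T$, with $t_0:=t_n$. The space $\rm BV$ consists of the right-continuous functions for which (5) is finite.³

The *unit rents* at a price $\psi\in\rm BV$ form the vector
$$R(\psi):=\Big(\operatorname{Var}^+_{\rm c}(\psi),\ \int(p-\psi)^+dt,\ \psi\Big)\in\mathbb R^2\times L^1[0,T].\tag{6}$$
This space is normed by the sum of the three norms. The plant's total rent is
$$V(\theta,\psi):=\langle R(\psi),\theta\rangle=k_{\rm St}\operatorname{Var}^+_{\rm c}(\psi)+k_{\rm Tu}\int(p-\psi)^+dt+\int\psi e\,dt,\tag{7}$$
which is shortened to $V(\psi)$ when $\theta$ is fixed. The *dual programme*, (33)–(35) of [11], is to
$$\text{minimize }V(\theta,\psi)\text{ over }\psi\in{\rm BV}.\tag{8}$$
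Let $B$ be the set of all $\psi\in\rm BV$ with $\min p\le\psi\le\max p$.

**Proposition 1 (Dual solubility and convergence of rents)** *Assume that $p\in\mathcal C_{++}[0,T]$ and $\theta\in\Theta$. Then (8) has a solution, and all its solutions lie in $B$. Every minimizing sequence $(\psi_n)$ in $B$ has a subsequence along which $R(\psi_n)\to R(\psi)$ for some solution $\psi$.*

**Proposition 2 (Profit as the least total rent)** *Assume that $p\in\mathcal C_{++}[0,T]$ and $\theta\in\Theta$. Then (2)–(4) has a solution with $\sigma=0$, and*
$$\Pi(\theta)=\min_{\psi\in\rm BV}V(\theta,\psi).\tag{9}$$

The profit is therefore the same whether or not spillage is allowed. This covers both formulations of the operation problem in [11].

---

³ In [11], the value of $\psi$ at a jump is left unspecified between its one-sided limits, so right-continuity only selects a representative. Also, (5) is the positive variation on $(0,T)$ plus $(\psi(0+)-\psi(T-))^+$, which agrees with [11, (4)].

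## 5 Determination of the water price

The first lemma makes the capping argument of Section 3 precise.

**Lemma 3 (Constancy or confinement)** *Assume that $p\in\mathcal C_{++}[0,T]$ and $\theta\in\Theta$. If $\psi$ solves (8) and $I$ is an arc, then $\psi$ is constant on $I$ or*
$$\inf_Ip\le\psi(t)\le\sup_Ip\quad\text{for every }t\in I.\tag{10}$$

Together with the convexity of $V$, it determines $\psi$.

**Lemma 4 (Uniqueness and continuity of the water price)** *Assume that $p\in\mathcal C_{++}[0,T]$ and $\theta\in\Theta$. Then (8) has exactly one solution, $\hat\psi_\theta$. It extends to a function in $\mathcal C_{++}[0,T]$, and*
$$\sup_I\hat\psi_\theta-\inf_I\hat\psi_\theta\le\sup_Ip-\inf_Ip\quad\text{for every arc }I.\tag{11}$$
*If $p(0)=p(T)$, then $\hat\psi_\theta(0)=\hat\psi_\theta(T-)$.*

## 6 Marginal values of the capacities and the inflow

By (7) and (9), the profit is the lower envelope of the linear functions $\theta\mapsto\langle R(\psi),\theta\rangle$. By Lemma 4, only one of them touches the envelope at a given plant. Proposition 1 makes its slope depend continuously on the plant. This gives Theorem 9 of [11], with differentiability in the Fréchet sense.

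**Theorem 5 (Marginal values of the hydro inputs)** *Assume that $p\in\mathcal C_{++}[0,T]$. Then the operating profit $\Pi$ is continuously Fréchet differentiable on the set $\Theta\subset\mathbb R^2\times L^\infty[0,T]$ defined by (1). At each $\theta\in\Theta$,*
$$\frac{\partial\Pi}{\partial k_{\rm St}}(\theta)=\operatorname{Var}^+_{\rm c}(\hat\psi_\theta),\tag{12}$$
$$\frac{\partial\Pi}{\partial k_{\rm Tu}}(\theta)=\int_0^T\big(p-\hat\psi_\theta\big)^+dt,\tag{13}$$
$$\nabla_e\Pi(\theta)=\hat\psi_\theta,\tag{14}$$
*where $\hat\psi_\theta$ is the unique solution of (8).*

*Comment:* The proofs of Propositions 1 and 2 and of Lemmas 3 and 4 use (1) only in the weaker form that $k_{\rm St}>0$ and $0<e<k_{\rm Tu}$ a.e. The uniform margins serve to make $\Theta$ open. Continuity of $p$ cannot simply be dropped: see [11, Section 3] for a discontinuous price at which $\psi$ is nonunique.

## 7 Conclusions

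For a positive, continuous electricity price and a plant satisfying (1), the definiteness of the hydro rents can be read off the water-pricing programme. An optimal water price is continuous and moves only where it equals the electricity price, and convexity then leaves room for only one such price. The resulting marginal values vary continuously with the plant. So the first-order conditions for investment in [11, Section 9] have continuous left-hand sides on $\Theta$. A variable head and an inflow exceeding the turbine capacity lie outside both the original theorem and this proof.

## A Proofs

Besides dominated convergence, Stieltjes integration by parts and the duality $(L^1)^*=L^\infty$, two textbook theorems are used (see, e.g., [12]).

- *Helly's Selection Theorem.* A uniformly bounded sequence of real functions on an interval, with uniformly bounded total variations, has a pointwise convergent subsequence.
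- *Hahn–Banach Theorem.* If $W$ is a finite sublinear functional on a real vector space and $p$ is a point of that space, then some linear functional $\ell\le W$ has $\ell(p)=W(p)$.

Some elementary properties of (5) are also needed. The increments of a function around the circle add up to zero, so $\operatorname{Var}^+_{\rm c}$ is half the total variation around the circle. It is therefore a seminorm, it is lower semicontinuous under pointwise convergence, and it does not increase when the function is clipped between two constants. Also, $\operatorname{Var}^+_{\rm c}(\psi)\ge\sup\psi-\inf\psi$, with equality if $\psi$ is constant on an arc and constant on its complement. Finally, it is submodular:
$$\operatorname{Var}^+_{\rm c}(\psi\wedge h)+\operatorname{Var}^+_{\rm c}(\psi\vee h)\le\operatorname{Var}^+_{\rm c}(\psi)+\operatorname{Var}^+_{\rm c}(h).\tag{15}$$
Indeed, between any two times, the increments of $\psi\wedge h$ and $\psi\vee h$ lie between those of $\psi$ and $h$, and they have the same sum. Since $x^+$ is convex, (15) holds term by term for the sums in (5). These sums increase under refinement, so it holds for their suprema.

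**Remark 6 (Improving a water price)** *Let $\theta\in\Theta$, and let $\phi,\psi\in\rm BV$ be distinct. If $\phi(t)$ lies between $\psi(t)$ and $p(t)$ for every $t$, and $\operatorname{Var}^+_{\rm c}(\phi)\le\operatorname{Var}^+_{\rm c}(\psi)$, then $V(\phi)<V(\psi)$.*

**Proof.** Substituting $\psi=p-(p-\psi)^++(\psi-p)^+$ in the last term of (7) gives
$$V(\psi)=\int pe\,dt+k_{\rm St}\operatorname{Var}^+_{\rm c}(\psi)+\int\big[(k_{\rm Tu}-e)(p-\psi)^++e\,(\psi-p)^+\big]dt.\tag{16}$$
Both weights, $k_{\rm Tu}-e$ and $e$, are positive a.e. By right-continuity, $\phi\ne\psi$ on an interval. So the last integral is strictly smaller for $\phi$. ∎

**Proof of Proposition 1 (Dual solubility and convergence of rents).** By Remark 6, any $\psi\notin B$ is strictly improved by clipping it to $[\min p,\max p]$. So all solutions lie in $B$, and $B$ contains a minimizing sequence.

Let $(\psi_n)$ be any such sequence. All three terms of (7) are nonnegative on $B$, and $k_{\rm St}>0$, so the variations of the $\psi_n$ are bounded. By Helly's Theorem, pass to a pointwise convergent subsequence. Its limit has bounded variation. Replace the limit's value at each point by its right-hand limit, and call the result $\psi$. This changes only countably many values and does not increase (5). Thus $\psi\in B$, $\psi_n\to\psi$ in $L^1$, and
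$$\operatorname{Var}^+_{\rm c}(\psi)\le\liminf_n\operatorname{Var}^+_{\rm c}(\psi_n).$$
The last two components of $R(\psi_n)$ converge to those of $R(\psi)$. Hence $V(\psi)\le\lim V(\psi_n)=\inf V$, and so $\psi$ is a solution. Now $V(\psi_n)\to V(\psi)$ and $k_{\rm St}>0$, so the first component converges as well. ∎

**Proof of Proposition 2 (Profit as the least total rent).** Let $\psi$ solve (8), so that $\psi>0$ by Proposition 1. Let $(y,\sigma,s)$ be feasible. Then $y\le e-\dot s$, and so
$$\int py\,dt=\int(p-\psi)y\,dt+\int\psi y\,dt\le k_{\rm Tu}\int(p-\psi)^+dt+\int\psi e\,dt-\int\psi\dot s\,dt.$$
By (4) and integration by parts around the circle,
$$-\int\psi\dot s\,dt=\int s\,d\psi\le k_{\rm St}\operatorname{Var}^+_{\rm c}(\psi),$$
where $d\psi$ includes the mass $\psi(0)-\psi(T-)$ at $0$. Therefore $\Pi\le\min V$.

For the reverse inequality, let the electricity price vary. For $q\in L^1$, put
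$$W(q):=\inf_{\psi\in\rm BV}\Big\{k_{\rm St}\operatorname{Var}^+_{\rm c}(\psi)+k_{\rm Tu}\int(q-\psi)^+dt+\int\psi e\,dt\Big\}.$$
The identity (16), with $q$ in place of $p$, shows that $W(q)\ge\int qe\,dt$. The expression in braces is jointly sublinear in $(q,\psi)$. So $W$ is finite and sublinear, and there is a linear $\ell\le W$ with $\ell(p)=W(p)=\min V$. Two choices of $\psi$ show that $\ell$ is given by a feasible output.

The choice $\psi=0$ gives $\ell(q)\le k_{\rm Tu}\int q^+dt$ for all $q\in L^1$. Hence $\ell(q)=\int qy\,dt$ for some $y\in L^\infty$ with $0\le y\le k_{\rm Tu}$.

The choice $\psi=q$ gives
$$\int q\,(y-e)\,dt\le k_{\rm St}\operatorname{Var}^+_{\rm c}(q)\quad\text{for all }q\in{\rm BV}.$$
Put $z(t):=\int_0^t(e-y)\,d\tau$. Taking $q=\pm1$ shows that $z(T)=z(0)$. Taking $q=\pm1_{[u,v)}$ shows that $|z(v)-z(u)|\le k_{\rm St}$ for $0\le u<v\le T$. So $y$ is feasible with $\sigma=0$ and $s=z-\min z$. Its revenue is $\ell(p)=\min V$. ∎

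**Proof of Lemma 3 (Constancy or confinement).** Suppose that $\psi$ is not constant on $I$ and that $\sup_I\psi>\sup_Ip$. Choose $c$ with
$$\Big(\inf_I\psi\Big)\vee\Big(\sup_Ip\Big)<c<\sup_I\psi.$$
Let $M$ be the supremum of $\psi$ over the circle. Let $h$ equal $c$ on $I$ and $M$ elsewhere. The function $\psi\vee h$ takes both the values $c$ and $M$, so
$$\operatorname{Var}^+_{\rm c}(\psi\vee h)\ge M-c=\operatorname{Var}^+_{\rm c}(h).$$
By (15), the function $\phi:=\psi\wedge h\in\rm BV$ has $\operatorname{Var}^+_{\rm c}(\phi)\le\operatorname{Var}^+_{\rm c}(\psi)$. It differs from $\psi$ exactly on the nonempty set $\{t\in I:\psi(t)>c\}$, and there $p<c=\phi<\psi$. By Remark 6, this contradicts the optimality of $\psi$.

If instead $\psi$ is not constant on $I$ and $\inf_I\psi<\inf_Ip$, apply the same construction to $-\psi$ and $-p$. The negative of the resulting function improves on $\psi$, again by Remark 6. ∎

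**Proof of Lemma 4 (Uniqueness and continuity of the water price).** A solution exists by Proposition 1. Every solution $\psi$ has the following two properties.

(a) *It is continuous at every point of the circle at which $p$ is.* This is because both cases of Lemma 3 give (11) for $\psi$. Since $\psi\in B$, setting $\psi(T):=\psi(T-)$ makes it an element of $\mathcal C_{++}[0,T]$. If $p(0)=p(T)$, continuity at $0$ on the circle gives $\psi(0)=\psi(T-)$.

(b) *It is constant near every $t\in(0,T)$ with $\psi(t)\ne p(t)$.* This is because, by continuity of $p$, (10) fails on a short enough arc around $t$.

Suppose now that $\psi_0$ and $\psi_1$ are distinct solutions, say with
$$a:=\psi_0(t_0)<\psi_1(t_0)=:b$$
at some $t_0\in(0,T)$. Since $V$ is convex, their average $\bar\psi$ is also a solution. The set
$$S:=\{t\in(0,T):\psi_0(t)=a\text{ and }\psi_1(t)=b\}$$
is nonempty, and it is closed in $(0,T)$ by (a). It is also open. Indeed, at any $t\in S$ the values $\psi_0(t)$, $\bar\psi(t)$ and $\psi_1(t)$ are distinct, so at least two of them differ from $p(t)$. By (b), two of the three functions are constant near $t$. So is the third, since $2\bar\psi=\psi_0+\psi_1$.

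Hence $S=(0,T)$, so $\psi_0\equiv a$ and $\psi_1\equiv b$, with $\min p\le a<b\le\max p$. Since $p$ is continuous, $a<p<b$ on some interval. On that interval the convexity inequality
$$\Big(p-\frac{a+b}2\Big)^+\le\frac{(p-a)^++(p-b)^+}2$$
is strict. Therefore $V(\bar\psi)<\frac12\big(V(\psi_0)+V(\psi_1)\big)=\min V$, which is impossible. ∎

*Comment:* The last paragraph amounts to the uniqueness of a quantile of a continuous function. The same fact is used in [11] for a reservoir that never fills.

**Proof of Theorem 5 (Marginal values of the hydro inputs).** Let $\theta_n\to\theta$ in $\Theta$. Put $\psi_n:=\hat\psi_{\theta_n}$, $r_n:=R(\psi_n)$ and $r:=R(\hat\psi_\theta)$. By (9),
$$\Pi(\theta_n)=\langle r_n,\theta_n\rangle\le\langle r,\theta_n\rangle\quad\text{and}\quad\Pi(\theta)=\langle r,\theta\rangle\le\langle r_n,\theta\rangle.$$
Subtraction gives
$$\langle r_n,\theta_n-\theta\rangle\le\Pi(\theta_n)-\Pi(\theta)\le\langle r,\theta_n-\theta\rangle.\tag{17}$$

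The sequence $(r_n)$ is bounded, because $\psi_n\in B$ and
$$k_{{\rm St},n}\operatorname{Var}^+_{\rm c}(\psi_n)\le\Pi(\theta_n)\le k_{{\rm Tu},n}\int p\,dt,$$
with $k_{{\rm St},n}\to k_{\rm St}>0$. So (17) shows that $\Pi(\theta_n)\to\Pi(\theta)$, and hence
$$V(\theta,\psi_n)=\Pi(\theta_n)-\langle r_n,\theta_n-\theta\rangle\to\Pi(\theta).$$
Thus $(\psi_n)$ is a minimizing sequence for the plant $\theta$. By Proposition 1 and Lemma 4, every subsequence of $(r_n)$ has a further subsequence converging to $r$. Therefore $r_n\to r$, i.e., the map $\theta\mapsto R(\hat\psi_\theta)$ is norm-continuous. By (17) again,
$$\big|\Pi(\theta_n)-\Pi(\theta)-\langle r,\theta_n-\theta\rangle\big|\le\|r_n-r\|\,\|\theta_n-\theta\|=o\big(\|\theta_n-\theta\|\big).$$
So $R(\hat\psi_\theta)$ is the Fréchet derivative of $\Pi$ at $\theta$. By (6), its components are (12)–(14). ∎
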